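# Online Selection with Convex Costs: Exact Competitive Ratios for Every Finite Random Seed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online selection with convex costs (OSCC), items with values in a known range are accepted or discarded on arrival, and a convex cost is charged on the number accepted. Tan, Yu, and Boutaba found the optimal deterministic algorithm. For every finite capacity, and every convex cost under which the first acceptance is always profitable, we determine the optimal competitive ratio for *every finitely supported distribution of the random seed*. Their theorem is the case of a seed with one outcome. Threshold policies remain optimal with fair bits but can fail with a biased coin, whereas a best-fit policy is always optimal. With the best choice of probabilities, every additional outcome strictly helps. For a fixed setup, $N$ outcomes leave a gap of $\Theta(1/N)$ to unrestricted randomization. For linear costs, we also identify the best seed distribution.

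## 1. INTRODUCTION

This paper concerns online selection with convex costs (OSCC), introduced by Tan, Yu, and Boutaba [1]. Items $t=1,\dots,T$ reveal their values $v_t$ one by one, and $T$ is not announced. Each item must be accepted or discarded immediately, and at most $k$ may be accepted. Accepting a set $\mathcal S$ earns the surplus $v(\mathcal S)-f(|\mathcal S|)$, where $v(\mathcal S)$ is its total value and $f$ is convex.

The main theorem of [1] gives the best deterministic algorithm. Later work improves on it by sampling prices from continuous distributions. We ask what is achievable with a finite amount of randomness, such as one biased coin, $b$ fair bits, or a lottery over $N$ policies. We answer this exactly under Assumptions 1 and 2 below. The closest earlier results are the following.

- *OSCC.* The full version [2] of [1] proves a randomized lower bound and shows that the deterministic ratio approaches it as $k\to\infty$. Sun et al. [3] study a single random price. Nekouyan Jazi et al. [4] prove a lower bound for every $k$, denoted by $\alpha_\infty$ below. Using $k$ continuous seeds, they achieve $\alpha_\infty e^{\alpha_\infty/k}$ when all marginal costs are below all values, and $\alpha_\infty$ itself when $k=2$.
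- *Selection without costs.* For $f=0$, one continuous seed attains the optimal randomized ratio [3, 5]. Our round-robin design for fair bits is a finite analogue of the correlated prices in [5]. Our best-fit rule is a form of the nested booking limits of revenue management, analyzed competitively in [6, 7].
- *Limited randomness.* Krizanc [8] determines the optimal ratio for search on a line for each number of fair bits, also by interleaving deterministic strategies. We know of no such result for OSCC.

Increasing inputs are the standard source of lower bounds for these problems [2, 4, 6, 9], and we use them too. Our main new tool, Lemma 1, reduces an arbitrary input to a combination of increasing inputs. It holds under convex costs and for all outcomes of the seed simultaneously.

**(Competitive Ratio)** Let $\boldsymbol w=(w_1,\dots,w_N)$ be a vector of positive probabilities summing to one. A *$\boldsymbol w$-algorithm* consists of $N$ arbitrary deterministic online algorithms and runs the $j$-th with probability $w_j$. It is $\alpha$-competitive if

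$$\alpha\cdot\mathbb E[\mathsf{ALG}(\mathcal I)]\ge \mathsf{OPT}(\mathcal I)$$

for every instance $\mathcal I$ fixed in advance, where $\mathsf{OPT}$ is the best offline surplus. Its competitive ratio (CR) is the least such $\alpha$. Reading at most $b$ fair bits corresponds to uniform $\boldsymbol w$ with $N=2^b$.

**(Assumptions)** All our results use the following setup, which is known to the algorithm.

**Assumption 1** (Bounded Values). *All values lie in $[L,U]$, where $0<L<U$.*

**Assumption 2** (Convex Costs). *The capacity $k$ is finite and $f(0)=0$. The marginal costs $c_m=f(m)-f(m-1)$ satisfy $0\le c_1\le\dots\le c_k$, with $c_1<L$ and $c_k<U$.*

The condition $c_1<L$ is also imposed in [2]. The condition $c_k<U$ loses nothing, because units costing $U$ or more never add surplus and can be deleted. Marginal costs after the first may exceed $L$.

**(Notations)** Let $\Gamma(x)=|\{m\in[k]:c_m<x\}|$ and $\gamma=\Gamma(L)\ge1$. The best surplus obtainable from $k$ items of value $v$ is

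$$f^*(v)=\sum_{m=1}^k(v-c_m)^+=\int_0^v\Gamma(x)\,dx .$$

Set $h(y)=L$ for $y\le f^*(L)$. For larger $y$, let $h(y)$ be the unique $v>L$ with $f^*(v)=y$. Then $h$ is non-decreasing and $(1/\gamma)$-Lipschitz, and it is strictly increasing on $[f^*(L),\infty)$.

## 2. MAIN RESULTS

We show that, for each $\boldsymbol w$, a mixture of best-fit policies has the smallest CR among all $\boldsymbol w$-algorithms. The proofs are in the appendices.

### 2.1 Best-Fit Policy: $\mathsf{BF}_\lambda$

**Algorithm 1:** Best-Fit Policy ($\mathsf{BF}_\lambda$)

```
Inputs: λ = (λ_1, ..., λ_ℓ).
Initialization: slots 1, ..., ℓ are free.
for each arriving item t do
    if some free slot r has λ_r ≤ v_t then
        Accept item t and place it in the largest such slot r
    else
        Discard item t
```

The threshold policy $\mathsf{TP}_\lambda$ of [1] instead fills the slots in order: after $m<\ell$ acceptances, it accepts an item exactly when $v_t\ge\lambda_{m+1}$. A valuable item can therefore use up a low threshold. Best-fit keeps that threshold available whenever it can.

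**Definition 1** (Admissible Threshold). *A vector $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_\ell)$ with $0\le\ell\le k$ is admissible if $L\le\lambda_1\le\dots\le\lambda_\ell\le U$ and $\lambda_r\ge c_r$ for all $r$. Its profile is*

$$P_\lambda(v)=\sum_{r:\,\lambda_r\le v}(\lambda_r-c_r).$$

The profile is the surplus earned when values rise slowly from $L$ to $v$. It also controls the surplus on every other input.

**Lemma 1.** *For every instance $\mathcal I$, there is a finite nonnegative measure $\mu$ on $[L,U]$ such that*

$$\mathsf{OPT}(\mathcal I)=\int f^*\,d\mu\qquad\text{and}\qquad \mathsf{BF}_\lambda(\mathcal I)\ge\int P_\lambda\,d\mu\quad\text{for all admissible }\boldsymbol\lambda .$$

Since $\mu$ does not depend on $\boldsymbol\lambda$, the inequality can be averaged over any seed distribution.

### 2.2 Optimality of $\mathsf{BF}_\lambda$

The thresholds are designed one at a time, and a schedule says which outcome receives the next one.

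**Definition 2** (Schedule). *A schedule is a sequence $(j_1,\dots,j_{kN})$ containing each $j\in[N]$ exactly $k$ times. Let $i_s$ count the occurrences of $j_s$ among $j_1,\dots,j_s$. For $\alpha>0$, put $y_0=0$ and*

$$\theta_s=h(y_{s-1}),\qquad y_s=y_{s-1}+\alpha w_{j_s}(\theta_s-c_{i_s})^+ . \tag{1}$$

*Step $s$ is profitable if $\theta_s>c_{i_s}$. Let $Y_{\boldsymbol w}(\alpha)$ be the maximum of $y_{kN}$ over all schedules.*

**Theorem 1.** *Under Assumptions 1 and 2, the best-possible CR of all $\boldsymbol w$-algorithms is the unique root $\alpha_{\boldsymbol w}$ of*

$$Y_{\boldsymbol w}(\alpha)=f^*(U). \tag{2}$$

*It is attained by running $\mathsf{BF}_{\lambda^j}$ with probability $w_j$. Here $\boldsymbol\lambda^j$ lists the thresholds $\theta_s$ of the profitable steps with $j_s=j$ in a maximizing schedule at $\alpha=\alpha_{\boldsymbol w}$.*

The update in Eq. (1) is increasing in $y_{s-1}$, so only the largest $y$ for each vector of occurrence counts matters. Dynamic programming thus evaluates $Y_{\boldsymbol w}$ with $O(N(k+1)^N)$ updates, and bisection solves Eq. (2).

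### 2.3 Uniqueness and Optimality with Fair Bits

For a uniform seed, the round-robin schedule $(1,\dots,N,1,\dots,N,\dots)$ is maximizing. Write $\alpha_N$ for the optimal CR in this case, and let $\bar c_s=c_{\lceil s/N\rceil}$.

**Theorem 2.** *Under Assumptions 1 and 2, $\alpha_N$ is the unique $\alpha$ for which the recursion*

$$y^*_0=0,\qquad\theta^*_s=h(y^*_{s-1}),\qquad y^*_s=y^*_{s-1}+\frac{\alpha}{N}(\theta^*_s-\bar c_s)^+$$

*ends at $y^*_{kN}=f^*(U)$. Moreover:*

- *The uniform mixture of the policies $\mathsf{TP}_{\lambda^j}$ with $\boldsymbol\lambda^j=(\theta^*_j,\theta^*_{N+j},\dots,\theta^*_{(k-1)N+j})$ attains $\alpha_N$.*
- *If a uniform mixture of $N$ threshold policies with non-decreasing thresholds in $[L,U]$ attains $\alpha_N$, then its pooled, sorted thresholds are exactly $\theta^*_1,\dots,\theta^*_{kN}$.*

To compare with [1], let $\tau$ be the least index with $y^*_\tau\ge f^*(L)$, and put $\theta^*_{kN+1}=U$. Then $\theta_1^*=\dots=\theta_\tau^*=L$ and

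$$\frac{\alpha_N}{N}=\frac{f^*(\theta^*_{\tau+1})}{\sum_{r\le\tau}(L-\bar c_r)}=\frac{f^*(\theta^*_{s+1})-f^*(\theta^*_s)}{\theta^*_s-\bar c_s},\qquad\tau<s\le kN .$$

For $N=1$, this is the system in [1, Theorem 1] with indices shifted by one. For biased seeds, however, threshold policies no longer suffice.

**Proposition 1.** *Let $k=2$, $f=0$, $[L,U]=[1,1.728]$, and $\boldsymbol w=(3/4,1/4)$. Then $\alpha_{\boldsymbol w}=1.6$, and no $\boldsymbol w$-mixture of threshold policies with non-decreasing thresholds in $[L,U]$ attains this ratio.*

### 2.4 The Value of Additional Outcomes

Let $\beta_N$ be the minimum of $\alpha_{\boldsymbol w}$ over all seeds with at most $N$ outcomes. Write $c(x)=c_{\lceil x\rceil}$, and let $\alpha_\infty$ be the unique $\alpha$ for which the solution of

$$y(0)=0,\qquad y'(x)=\alpha\,\big(h(y(x))-c(x)\big)^+ \tag{3}$$

satisfies $y(k)=f^*(U)$. When $c_k<L$, solving Eq. (3) gives the lower bound in [4, Theorem 3].

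**Theorem 3.** *Under Assumptions 1 and 2, we have $\beta_1>\beta_2>\beta_3>\cdots$. There is a constant $C>0$, depending only on $f,k,L,U$, such that for every $N$,*

$$\alpha_\infty\Big(1+\frac CN\Big)\le\beta_N\le\alpha_N\le\alpha_\infty\frac{e^{\zeta}-1}{\zeta},\qquad\text{where }\zeta=\frac{\alpha_\infty}{\gamma N}.$$

*No randomized algorithm has a CR below $\alpha_\infty$.*

Thus one suitably biased coin always beats the deterministic optimum. For a fixed setup, $\log_2(1/\epsilon)+O(1)$ fair bits are necessary and sufficient for a CR of $(1+\epsilon)\alpha_\infty$. When $c_k<L$, we obtain $\alpha_N<\alpha_\infty e^{\alpha_\infty/(kN)}$, compared with the guarantee $\alpha_\infty e^{\alpha_\infty/k}$ that [4] proves for general $k$ with continuous seeds.

**(Example: Linear Cost)** For linear costs, the optimization over $\boldsymbol w$ can be carried out. It suffices to give one outcome some probability $p$ and to make the others equally likely.

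**Theorem 4.** *Let $f(x)=\sigma x$ with $0\le\sigma<L$, and let $N\ge2$. Put $\rho=\frac{U-\sigma}{L-\sigma}$ and $Q=k(N-1)+1$. Then $\beta_N$ is the unique root of*

$$\max_{n\in[k],\;p\in[0,1]}\ \frac{n\alpha p}{k}\Big(1+\frac{\alpha p}{k}\Big)^{k-n}\Big(1+\frac{\alpha(1-p)}{Q-1}\Big)^{Q-1}=\rho. \tag{4}$$

*Suppose that $k=1$ or $\rho^2\le(1+1/k)^Q$; the latter holds whenever $N\ge1+2\log_2\rho$. Then*

$$\beta_N=1+Q\big(\rho^{1/Q}-1\big),$$

*attained with $n=k$ and $p=\rho^{1/Q}/\beta_N$.*

## 3. PERFORMANCE EVALUATION

**(Setup)** We evaluate the formulas of Section 2 in three small setups. The entries are rounded worst-case ratios, so no sampling is involved.

| Marginal costs | $[L,U]$ | $\alpha_1$ [1] | $\alpha_2$ | $\beta_2$ | $\alpha_4$ | $\beta_4$ | $\alpha_\infty$ |
|---|---|---|---|---|---|---|---|
| $(0)$ | $[1,16]$ | 16 | 7.062 | 7 | 5.222 | 5 | 3.773 |
| $(0,0)$ | $[1,1.728]$ | 1.728 | 1.635 | 1.6 | 1.6 | 1.569 | 1.547 |
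| $(0,2)$ | $[1,4]$ | 3.464 | 2.810 | – | 2.523 | – | 2.254 |

**(Numerical Results)** In these setups, one fair bit closes more than half of the gap between $\alpha_1$ and $\alpha_\infty$. In the second, one biased coin is as good as two fair bits. The third has a nonlinear cost, so Theorem 4 does not apply to it.

## 4. CONCLUSIONS AND FUTURE WORK

Under Assumptions 1 and 2, we determined the optimal CR of OSCC for every finite seed distribution, together with its order of convergence to the randomized optimum.

Two questions remain open: i) whether $\alpha_{\boldsymbol w}$ and $\beta_N$ can be computed in time polynomial in $k$ and $N$ for general convex costs, and ii) what is optimal for a biased seed when the algorithm sees only whether a posted price was met. Best-fit uses the accepted value itself, although the policies of Theorem 2 do not.

## APPENDIX

### A. Proof of Lemma 1

**(The Measure)** Let $n(x)=|\{t:v_t\ge x\}|$, and let $v_{(r)}$ be the $r$-th largest value. Since marginal costs are non-decreasing,

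$$\mathsf{OPT}(\mathcal I)=\sum_{r\le\min\{T,k\}}(v_{(r)}-c_r)^+=\int_0^U\min\{n(x),\Gamma(x)\}\,dx.$$

Define

$$q(L)=\frac1{f^*(L)}\int_0^L\min\{T,\Gamma(x)\}\,dx,\qquad q(x)=\min\Big\{1,\frac{n(x)}{\Gamma(x)}\Big\}\quad(L<x\le U).$$

As $\Gamma(x)\le\gamma$ for $x\le L$, we have $\min\{1,T/\gamma\}\le q(L)\le1$. Hence $q$ is a non-increasing, left-continuous step function on $[L,U]$, and there is a measure $\mu$ with $\mu([x,U])=q(x)$. It satisfies

$$\int f^*d\mu=q(L)f^*(L)+\int_L^U\Gamma(x)q(x)\,dx=\mathsf{OPT}(\mathcal I),$$

$$\int P_\lambda\, d\mu=\sum_r(\lambda_r-c_r)q(\lambda_r).$$

**(The Final State)** Let $i$ be maximal such that slots $1,\dots,i$ are all filled when $\mathsf{BF}_\lambda$ ends. Let $D$ be the set of items in the remaining slots, and let $d=|D|\le\ell-i$. If $i<\ell$, slot $i+1$ was free throughout, so the best-fit rule implies that

$$\text{every item of value at least }\lambda_{i+1}\text{ belongs to }D. \tag{5}$$

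First suppose that $i<\ell$, $\lambda_{i+1}=L$, and $T<\gamma$. Then every item is accepted, which is optimal because $c_T<L$. The lemma follows from $P_\lambda\le f^*$.

In every other case,

$$q(\lambda_r)\le n(\lambda_r)/\Gamma(\lambda_r)\qquad\text{for }i<r\le\ell. \tag{6}$$

This holds by definition if $\lambda_r>L$. If $\lambda_r=L$, the right side is $T/\gamma\ge1$.

The surplus satisfies

$$\mathsf{BF}_\lambda(\mathcal I)\ge\sum_{r\le i}(\lambda_r-c_r)+v(D)-\sum_{r=i+1}^{i+d}c_r .$$

Since $q\le1$ and $\lambda_r\ge c_r$, it remains to prove

$$v(D)-\sum_{r=i+1}^{i+d}c_r\ \ge\sum_{r=i+1}^{\ell}(\lambda_r-c_r)q(\lambda_r). \tag{7}$$

**(Comparison at Each Level)** For $x>0$, let

$$d(x)=|\{t\in D:v_t\ge x\}|,\qquad e(x)=|\{r\in(i,i+d]:c_r\ge x\}|,$$

$$B(x)=\{r\in(i,\ell]:c_r<x\le\lambda_r\}.$$

Inequality (7) is the integral over $x>0$ of

$$d(x)-e(x)\ge\sum_{r\in B(x)}q(\lambda_r). \tag{8}$$

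*Case 1: $e(x)=0$.* For $r\in B(x)$, we have $n(\lambda_r)\le d(x)$ by (5). Also $\Gamma(\lambda_r)\ge\Gamma(x)\ge|B(x)|$. By (6), each term on the right of (8) is at most $d(x)/|B(x)|$, which proves (8).

*Case 2: $e(x)>0$.* Let $a=|\{r\in(i,\ell]:c_r<x\}|$. Because $c_{i+d}\ge x$, we have $e(x)=d-a$. By admissibility, exactly $a-|B(x)|$ slots in $(i,\ell]$ have a threshold below $x$. Every item of $D$ with value below $x$ occupies such a slot, so $d-d(x)\le a-|B(x)|$. Thus $d(x)-e(x)\ge|B(x)|$, and (8) follows from $q\le1$. ∎

### B. Proof of Theorem 1

**(The Root)** For each schedule, $y_1=\alpha w_{j_1}(L-c_1)$ is strictly increasing in $\alpha$. The update (1) is continuous, strictly increasing in $y_{s-1}$, and non-decreasing in $\alpha$. Hence $Y_{\boldsymbol w}$ is continuous and increases strictly from $0$ to $\infty$, so Eq. (2) has a unique root.

**(Upper Bound)** Take a maximizing schedule at $\alpha=\alpha_{\boldsymbol w}$. Its thresholds $\theta_s$ are non-decreasing and lie in $[L,U]$. The $r$-th entry of $\boldsymbol\lambda^j$ comes from a profitable step with $i_s\ge r$, so it exceeds $c_{i_s}\ge c_r$. Thus $\boldsymbol\lambda^j$ is admissible.

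Let $\Pi=\sum_jw_jP_{\lambda^j}$. Fix $v\in[L,U]$, and let $s$ be the number of steps with threshold at most $v$. The cost comparison just made gives $\alpha_{\boldsymbol w}\Pi(v)\ge y_s$. If $s=kN$, then $y_s=f^*(U)$. Otherwise $h(y_s)>v$, so $y_s>f^*(v)$. In both cases,

$$\alpha_{\boldsymbol w}\Pi(v)\ge f^*(v). \tag{9}$$

Integrating against the measure of Lemma 1 gives $\alpha_{\boldsymbol w}\mathbb E[\mathsf{ALG}(\mathcal I)]\ge\mathsf{OPT}(\mathcal I)$.

**(Lower Bound)** Let $\epsilon>0$ be such that $(U-L)/\epsilon$ is an integer. The *$\epsilon$-staircase* presents a block of $k$ items at each of the values $L,L+\epsilon,\dots,U$, in this order.

Run all $N$ components of an $\alpha$-competitive $\boldsymbol w$-algorithm on the staircase. List their $M$ acceptances chronologically, breaking ties arbitrarily. Say the $s$-th is made by component $j_s$ at value $u_s$. Extend $(j_1,\dots,j_M)$ to a schedule, and put

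$$z_s=\alpha\sum_{r\le s}w_{j_r}(u_r-c_{i_r})^+. \tag{10}$$

If $u_s>L$, consider the instance that stops after the block of value $u_s-\epsilon$. Its optimum is $f^*(u_s-\epsilon)$, and the algorithm's expected surplus on it is at most $z_{s-1}/\alpha$. Therefore $u_s\le h(z_{s-1})+\epsilon$, which also holds when $u_s=L$. The full staircase similarly gives $z_M\ge f^*(U)$.

Let $y^\epsilon_s$ solve Eq. (1) with $h+\epsilon$ in place of $h$. Induction gives $z_s\le y_s^\epsilon$, so some schedule has $y^\epsilon_{kN}\ge f^*(U)$. There are finitely many schedules, and $y^\epsilon_{kN}$ is continuous in $\epsilon$. Letting $\epsilon\to0$ yields $Y_{\boldsymbol w}(\alpha)\ge f^*(U)$, that is, $\alpha\ge\alpha_{\boldsymbol w}$. ∎

### C. Proofs of Theorem 2 and Proposition 1

**Lemma 2.** *Suppose a $\boldsymbol w$-mixture of threshold policies, each with at most $k$ non-decreasing thresholds in $[L,U]$, is $\alpha_{\boldsymbol w}$-competitive. Sort all thresholds as $u_1\le\dots\le u_M$, and extend the sequence of their owners to a schedule. At $\alpha=\alpha_{\boldsymbol w}$, this schedule is maximizing, and every profitable step $s$ has $s\le M$ and $u_s=\theta_s$.*

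*Proof.* Define $z_s$ by Eq. (10). For $v\in[L,U]$, present $k$ copies of each distinct threshold not exceeding $v$, in increasing order, followed by $k$ copies of $v$. The optimum is $f^*(v)$. Each policy fills exactly its slots with thresholds at most $v$, each at the threshold value.

Letting $v\uparrow u_s$ gives $u_s\le h(z_{s-1})$, which is trivial if $u_s=L$. Taking $v=U$ gives $z_M\ge f^*(U)$. By induction, $u_s\le\theta_s$ and $z_s\le y_s$. Hence

$$f^*(U)\le z_M\le y_M\le y_{kN}\le f^*(U).$$

Equality holds throughout, and therefore term by term in the sums defining $z_M$ and $y_{kN}$. ∎

**Proof of Theorem 2.** As in Appendix B, $y^*_{kN}=f^*(U)$ has a unique root $\alpha$. At this root, every round-robin step is profitable. Otherwise $y^*$ would be constant from the first unprofitable step onward, giving $U=h(y^*_{kN})\le c_k$.

**(Round-Robin Is Maximizing)** Consider any schedule at this $\alpha$. Let its profitable steps have thresholds $\phi_1,\dots,\phi_m$ and costs $\kappa_1,\dots,\kappa_m$. Each cost index occurs in only $N$ steps, so $\sum_{l\le r}\kappa_l\ge\sum_{l\le r}\bar c_l$ for $r\le m$. By induction,

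$$\phi_r=h\Big(\frac\alpha N\sum_{l<r}(\phi_l-\kappa_l)\Big)\le h(y^*_{r-1})=\theta^*_r.$$

The schedule therefore ends at a value of at most $y^*_m\le y^*_{kN}$. It reaches $y^*_{kN}$ only if $m=kN$ and $\phi_r=\theta_r^*$ for all $r$. Theorem 1 now gives $\alpha=\alpha_N$, and Lemma 2 gives the uniqueness claim.

**(Threshold Policies Suffice)** Run the $N$ stated policies together, and call the $i$-th acceptance of policy $j$ step $(i-1)N+j$. The completed steps always form a prefix of $1,\dots,kN$. Indeed, the next $N$ steps after a prefix, as far as they exist, carry the policies' current thresholds in non-decreasing order. An arriving item completes an initial segment of them.

Let $s$ be the final length of the prefix, and let $\theta=h(y_s^*)$. If some policy discards item $t$, then just afterwards either all steps are complete or the next step has a threshold above $v_t$. Hence $v_t\le\theta$, with strict inequality if $s<kN$. Every item of value above $\theta$ is thus accepted by all policies, at thresholds of at most $\theta$. This gives

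$$\mathbb E[\mathsf{ALG}]\ge\frac{y^*_s}{\alpha_N}+\sum_t(v_t-\theta)^+ .$$

On the other hand, $v_t\le\theta+(v_t-\theta)^+$ gives

$$\mathsf{OPT}\le f^*(\theta)+\sum_t(v_t-\theta)^+ .$$

If $y^*_s\ge f^*(L)$, then $y^*_s=f^*(\theta)$, and the claim follows from $\alpha_N\ge1$. Otherwise $\theta=L$ and $s<kN$, so no policy discards anything. Then $s=NT$ and $c_T=\bar c_s<\theta^*_s=L$, so accepting everything is optimal. ∎

**Proof of Proposition 1.** Set $\alpha=1.6$. A step of outcome 1 increases $y/2$ by $0.6\max\{1,y/2\}$, and a step of outcome 2 increases it by $0.2\max\{1,y/2\}$. The six schedules end as follows.

| Schedule | 1122 | 1212, 2112 | 1221, 2121, 2211 |
|---|---|---|---|
| Final $y/2$ | 1.728 | 1.68 | 1.6 |

Thus $\alpha_{\boldsymbol w}=1.6$, and Lemma 2 forces $\boldsymbol\lambda^1=(1,1)$ and $\boldsymbol\lambda^2=(1.2,1.44)$. On the instance $(1,1,1.728,1.43)$, these threshold policies earn $\frac34\cdot2+\frac14\cdot1.728=1.932$ in expectation. The optimum is $3.158>1.6\cdot1.932$. ∎

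### D. Proof of Theorem 3

**(Strict Decrease)** Outcomes of probability zero do not affect Eq. (1). The function $Y_{\boldsymbol w}(\alpha)$ is jointly continuous and strictly increasing in $\alpha$. Hence $\alpha_{\boldsymbol w}$ is continuous on the closed simplex, and $\beta_N$ is attained.

Take an optimal $\boldsymbol w$ and a maximizing schedule at $\alpha=\beta_N$. Let $s$ be its last profitable step, so that $y_s=f^*(U)$. Split $j=j_s$ into outcomes $j',j''$ with probabilities $(1-\eta)w_j$ and $\eta w_j$, and replace every occurrence of $j$ by the pair $j',j''$.

Since $h$ is non-decreasing, each pair reaches at least as high as the step it replaces. Started from $y_{s-1}$, the pair replacing step $s$ reaches strictly higher for small $\eta>0$. This is because its intermediate value exceeds $\max\{y_{s-1},f^*(L)\}$, which makes its second threshold exceed $\theta_s$. By monotonicity, the new schedule ends above $f^*(U)$. Hence $\beta_{N+1}<\beta_N$.

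**(The Continuous Solution)** The right side of Eq. (3) is Lipschitz and non-decreasing in $y$, and it is positive near $x=0$. The solution is therefore unique, and $y(k)$ increases continuously and strictly from $0$ to $\infty$ with $\alpha$. So $\alpha_\infty$ is well defined.

Fix $\alpha=\alpha_\infty$ and let $\theta(x)=h(y(x))$. We have $\theta(i-1)>c_i$ for all $i\in[k]$. Otherwise $y$ would be constant on $[i-1,k]$, giving $U\le c_i$. Thus $\theta-c$ is bounded below by a positive constant, and $y$ is strictly increasing.

For $v\in[L,U]$, define $\xi(v)\in(0,k]$ by $y(\xi(v))=f^*(v)$. Then $\theta(\xi(v))=v$, and

$$\theta(x)\le v\iff x\le\xi(v),\qquad\int_0^{\xi(v)}\big(\theta(x)-c(x)\big)dx=\frac{f^*(v)}{\alpha_\infty}. \tag{11}$$

**(Upper Bound)** Give outcome $j$ of a uniform seed the admissible thresholds $\lambda^j_i=\theta(x_{ij})$, where $x_{ij}=i-1+(j-1)/N$. On $[x_{ij},x_{ij}+1/N]$, the Lipschitz bound on $h$ gives $\theta'\le\alpha_\infty(\theta-c_i)/\gamma$ almost everywhere. By Grönwall's inequality,

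$$\int_{x_{ij}}^{x_{ij}+1/N}(\theta(x)-c_i)\,dx\le\frac{e^\zeta-1}{\zeta}\cdot\frac{\lambda^j_i-c_i}{N}.$$

The intervals with $\lambda_i^j\le v$ cover $[0,\xi(v)]$. Summing over them and using Eq. (11), we obtain

$$f^*(v)\le\alpha_\infty\frac{e^\zeta-1}\zeta\cdot\frac1N\sum_jP_{\lambda^j}(v).$$

Lemma 1 turns this into the stated bound on $\alpha_N$.

**(Lower Bounds)** For $v\in[L,U]$, put

$$\delta(v)=v-c(\xi(v)),\qquad G(v)=\exp\Big(-\int_L^v\frac{du}{\delta(u)}\Big).$$

The function $\delta$ is bounded away from zero and is at most $U$. Let $V\in[L,U]$ be a random variable with $\Pr[V\ge v]=G(v)$. Its density on $(L,U)$ is $G/\delta\ge G(U)/U>0$.

Fix $x\in(0,k]$. Except at finitely many points, the derivative of $v\mapsto(v-c(x))G(v)$ is

$$\frac{G(v)}{\delta(v)}\big(c(x)-c(\xi(v))\big).$$

By Eq. (11), this is nonnegative for $v<\theta(x)$ and nonpositive for $v>\theta(x)$. The function is therefore maximized at $\theta(x)$, where it is positive. Consequently, any $u_1,\dots,u_\ell\in[L,U]$ with $\ell\le k$ satisfy

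$$\sum_{r\le\ell}(u_r-c_r)G(u_r)\le\int_0^k\big(\theta(x)-c(x)\big)G(\theta(x))\,dx=\frac{\mathbb E f^*(V)}{\alpha_\infty}. \tag{12}$$

The equality follows from Eq. (11) and Fubini's theorem.

Now stop the $\epsilon$-staircase after its last block of value at most $V$. A deterministic algorithm that accepts $u_1,\dots,u_\ell$ on the full staircase earns the left side of (12) in expectation. The optimum is at least $f^*(V)-k\epsilon$. Averaging over any seed and letting $\epsilon\to0$ shows that every randomized algorithm has a CR of at least $\alpha_\infty$.

Finally, let $\boldsymbol w$ have at most $N$ outcomes, and take $\Pi$ from Appendix B. By (12), $\mathbb E\,\Pi(V)\le\mathbb Ef^*(V)/\alpha_\infty$. There are at most $kN$ thresholds, and one equals $L$. So $[L,U)$ splits into at most $kN$ intervals $[a,b)$ on which $\Pi$ is constant. On each, (9) and the continuity of $f^*$ give

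$$\alpha_{\boldsymbol w}\Pi(v)-f^*(v)\ge f^*(b)-f^*(v)\ge\gamma(b-v).$$

The left side is also nonnegative at $v=U$. Taking expectations and applying the Cauchy–Schwarz inequality,

$$\Big(\frac{\alpha_{\boldsymbol w}}{\alpha_\infty}-1\Big)\mathbb Ef^*(V)\ge\frac{\gamma G(U)}{2U}\sum_{[a,b)}(b-a)^2\ge\frac{\gamma G(U)(U-L)^2}{2UkN}.$$

This proves the claim with $C=\gamma G(U)(U-L)^2/\big(2kUf^*(U)\big)$. ∎

### E. Proof of Theorem 4

**(A Product Formula)** Put $u=y/(k(L-\sigma))$ and $x_j=\alpha w_j/k$. A step of outcome $j$ becomes

$$u\mapsto\max\{u+x_j,\ u(1+x_j)\},$$

and the target in Eq. (2) becomes $u=\rho$. If outcome $j$ makes $n_j$ steps starting from $u<1$, the schedule ends at

$$F=S\prod_j(1+x_j)^{k-n_j},\qquad S=\sum_jn_jx_j.$$

Conversely, for any $(n_j)\in\{0,\dots,k\}^N$, a schedule that starts with these numbers of steps ends at $F$ or higher.

Hence $\beta_N$ is the unique $\alpha$ at which the maximum of $F$ equals $\rho$. The maximum is over all $(n_j)$ and all $x_j\ge0$ with $\sum_jx_j=\alpha/k$. When it exceeds $1$, the counts taken from a maximizing schedule have $S\ge1$.

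**(Merging)** Suppose two counts, say $n_1$ and $n_2$, are positive. We replace them by $(n',0)$, where $n'=\min\{k,n_1+n_2\}$, and set

$$x_1'=\frac{n_1x_1+n_2x_2}{n'},\qquad x_2'=x_1+x_2-x_1'\ge0.$$

This preserves $S$ and $x_1+x_2$. It therefore also preserves the sum of the increments $x$ in the factors $1+x$ belonging to these two outcomes.

- If $n_1+n_2\le k$, the number of these factors is unchanged. The new increments lie between $x_1$ and $x_2$, while the old ones lie at the endpoints. Since $\ln(1+x)$ lies above its chord, $F$ does not decrease.
- If $n_1+n_2>k$, fewer than $k$ factors are replaced by $k$ equal ones. After padding the old factors with ones, the AM–GM inequality shows that $F$ does not decrease.

Repeating this leaves one positive count $n_1=n$. By AM–GM, we may also take $x_2=\dots=x_N$. Writing $p=w_1$ gives Eq. (4).

**(Closed Form)** Let $R=\rho^{1/Q}$ and $\alpha=1+Q(R-1)$. The choice $n=k$, $p=R/\alpha$ gives $F=R^Q=\rho$. It remains to show that no choice gives more.

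Take a maximizer in the reduced form above. Merging preserves $S$, so we may assume $S=nx_1\ge1$. We claim that

$$(k-n)\ln(1+x_1)\le(k-n)\,x_1/R .$$

For $k=1$, both sides vanish. Otherwise $R^2\le1+1/k\le1+x_1$, and the claim follows from $\ln(1+x)\le x/\sqrt{1+x}$.

Apply the tangent bound $\ln a\le\ln R-1+a/R$ to $S$ and to the $Q-1$ factors $1+x_2$. Since $S+(k-n)x_1+(Q-1)x_2=\alpha$, we get

$$\ln F\le Q\ln R-Q+\frac{\alpha+Q-1}{R}=\ln\rho .$$

Thus $\beta_N=\alpha$. Finally, $N\ge1+2\log_2\rho$ implies $\rho^2\le2^{N-1}\le(1+1/k)^Q$. ∎
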